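# Optimal Enclosures for Linear Complementarity Problems with Interval Data beyond M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a linear complementarity problem with an interval M-matrix $[A]$ and an interval vector $[b]$, Alefeld and Schäfer determined the hull of the solution set, that is, the smallest interval vector containing it. We extend this result to a larger class, which is maximal in the following sense. Call a P-matrix *unate* if no entry of the inverse takes both signs as one runs through the principal submatrices. An interval P-matrix $[A]$ consists of unate matrices if and only if, for every interval matrix $[B]\subseteq[A]$, the hull is given by $2n$ point problems selected independently of $[b]$. The hull can then be computed exactly with $O(n^5)$ operations. Otherwise, provided that the diagonal entries of $[A]$ have positive diameter, there are $[B]\subseteq[A]$ and $[b]$ for which even all problems with endpoint data together miss the hull. The class contains all M-matrices, inverse M-matrices and tridiagonal P-matrices. If no off-diagonal entry has zero in its interior, membership, including the P-property, is decidable in polynomial time. For general H-matrices the hull is NP-hard to compute, already with one positive off-diagonal entry.

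*AMS Subject Classifications:* 90C33, 65G30, 15B35.

*Keywords:* Linear complementarity problem, interval hull, P-matrix, total step method, interval computation.

## 1. Introduction

Given a real $n\times n$ matrix $A$ and a real vector $b$, the linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge o,\qquad b+Ax\ge o,\qquad x^T(b+Ax)=0. \tag{1}$$

Its theory and applications are treated in [4]. If the data are only known to lie in an interval matrix $[A]$ and an interval vector $[b]$, as for the free boundary problems in [18], one has to bound the set

$$\Sigma([A],[b]):=\{x:\ x \text{ solves (1) for some } A\in[A],\ b\in[b]\}.$$

The best possible interval enclosure of this set is called its hull.

Alefeld and Schäfer [1] proved that the interval total step method $(T)$ converges to an enclosure $[x^*]$ if $[A]$ is an H-matrix with positive diagonal. Their optimality result, Theorem 3.2 in [1], requires an M-matrix. It states that the hull is then spanned by the solutions for $\overline A,\overline b$ and for $\underline A,\underline b$, and that it equals $[x^*]$. Further enclosure methods for interval data appear in [2] and [12], and interval versions of several matrix classes of complementarity theory are characterized in [9]. We know of no extension of the optimality result beyond M-matrices.

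We show that the decisive property is the following one: for each position $(i,j)$, the inverses of the principal submatrices never have entries of opposite sign in that position. We call such P-matrices unate. Our main results are these.

- An interval P-matrix $[A]$ is unate if and only if, for every $[B]\subseteq[A]$, the hull is given by $2n$ point problems selected independently of $[b]$. If the diagonal entries have positive diameter, being unate is necessary even when all problems with endpoint data are admitted (Theorem 3.2).
- For unate $[A]$ the hull is computed exactly with $O(n^5)$ operations, whether or not $[A]$ is an H-matrix (Theorem 3.3).
- The definition involves exponentially many minors of every $A\in[A]$. If no off-diagonal entry has zero in its interior, it can nevertheless be checked from the coefficients of $n^2$ explicit polynomials (Theorem 3.4).

Several tools have predecessors. Selecting endpoint data by sign vectors, and exploiting an inverse of constant sign, go back to the theory of linear interval systems, see Rohn [16]. There the bounds are always attained at endpoint data if the matrix is regular, which fails for the LCP. Monotone dependence of the solution of (1) on a parameter was studied by Cottle [3] and Megiddo [14]. Our solver is a variant of parametric principal pivoting [3], [4]. Polynomial algorithms for point data are known for H-matrices with positive diagonal [15] and for tridiagonal P-matrices [7]. The test matrices of Theorem 3.4 generalize those proposed by Hladík [8] for inverse M-matrices, see also [6].

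Section 2 collects the notation and some lemmas, and Section 3 contains the main results. In Section 4 we characterize the H-matrices for which $(T)$ is optimal for all $[B]\subseteq[A]$ and all $[b]$, and we prove the hardness result. Examples follow in Section 5.

## 2. Preliminaries and notation

### 2.1. Interval data

We write $[A]=[\underline A,\overline A]=([a_{ij}])\in\mathbf{IR}^{n\times n}$ and $[b]=[\underline b,\overline b]\in\mathbf{IR}^n$, and we identify point intervals with real numbers. An interval matrix is said to have a property if all its members have it. A *vertex* of $[A]$ or $[b]$ is a member all of whose entries are endpoints of the corresponding intervals.

Let $N=\{1,\dots,n\}$. We denote the zero vector by $o$ and the unit vectors by $e_j$. For $J\subseteq N$ we put $e^J=\sum_{j\in J}e_j$, and $e=e^N$.

For a sign vector $y\in\{-1,1\}^n$, the matrix $A_y$ takes its $j$th row from $\underline A$ if $y_j=1$ and from $\overline A$ if $y_j=-1$. The vector $b_y$ is defined in the same way. Thus

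$$y_j(A-A_y)_{jk}\ge0,\qquad y_j(b-b_y)_j\ge 0\qquad\text{for } A\in[A],\ b\in[b]. \tag{2}$$

Let $i\in N$ and $\sigma\in\{-1,1\}$. A point of $\Sigma([A],[b])$ is *$(i,\sigma)$-extremal* if it maximizes $\sigma x_i$ on this set.

### 2.2. P-matrices

Let $\delta^J(A)=\det A_{JJ}$, with $\delta^\emptyset(A)=1$. The matrix $A$ is a P-matrix if all $\delta^J(A)$ are positive. This holds if and only if (1) has a unique solution $x(A,b)$ for every $b$. H-matrices with positive diagonal are P-matrices. Both facts can be found in Section 3.3 of [4].

For a P-matrix $A$ let $G^J=G^J(A)$ be the $n\times n$ matrix which equals $(A_{JJ})^{-1}$ on $J\times J$ and vanishes elsewhere. Then

$$x(A,b)=-G^Jb\qquad\text{for } b\in C_J:=\{b:\ -G^Jb\ge o,\ (I-AG^J)b\ge o\}. \tag{3}$$

The closed convex cones $C_J$ cover $\mathbf R^n$. Hence $t\mapsto x(A,b+th)$ is continuous and piecewise affine, and each piece has a derivative of the form $-G^Jh$.

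**Lemma 2.1.** *Let $A$ and $\hat A$ be P-matrices, $k\in J$ and $K=J\setminus\{k\}$. Then $G^J_{kk}=\delta^K/\delta^J>0$ and*

$$G^J=G^K+\frac{G^Je_ke_k^TG^J}{G^J_{kk}}, \tag{4}$$

$$e_k^T(I-AG^K)=\frac{e_k^TG^J}{G^J_{kk}}, \tag{5}$$

$$G^J(A)-G^J(\hat A)=G^J(A)\,(\hat A-A)\,G^J(\hat A). \tag{6}$$

*Proof.* The first statement is Cramer's rule, and (6) is the usual formula for a difference of inverses. The matrix $H=G^J-G^Je_ke_k^TG^J/G^J_{kk}$ vanishes outside $K\times K$. Since $e_m^TAG^J=e_m^T$ for $m\in J$, we have $e_m^TAH=e_m^T$ for $m\in K$. So $H=G^K$, which is (4). Multiplying (4) by $e_k^TA$ gives (5). □

The *graph* of $A$ has the node set $N$ and an arc $k\to l$ whenever $k\ne l$ and $a_{kl}\neq0$. This arc has the weight $-a_{kl}$. The weight $w(\pi)$ of a walk $\pi$ is the product of its arc weights, and its *sign* is the sign of $w(\pi)$. A walk of length zero has weight one. A *path* is a walk without repeated nodes.

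For $i,j\in J$ let $c^J_{ij}(A)$ be the $(i,j)$ entry of the adjugate of $A_{JJ}$, so that $G^J_{ij}=c^J_{ij}/\delta^J$. We use the classical expansion (see [13])

$$c^J_{ij}(A)=\sum_\pi w(\pi)\,\delta^{J\setminus\pi}(A), \tag{7}$$

where $\pi$ runs through the paths from $i$ to $j$ with all nodes in $J$.

**Lemma 2.2.** *Let $A$ be a P-matrix.*

*a) If there is no path from $i$ to $j$, then $G^J_{ij}=0$ for all $J$.*

*b) If $J$ is the node set of a path from $i$ to $j$ with the least number of arcs, then $G^J_{ij}$ is nonzero and has the sign of this path.*

*Proof.* In a) the sum (7) is empty. In b) no arc skips a node of the given path in the forward direction, so the sum has exactly one term. □

### 2.3. Unate matrices

**Definition 2.1.** *A matrix $A$ is unate if it is a P-matrix and if, for each pair $i,j\in N$, the numbers $G^J_{ij}(A)$, $J\subseteq N$, are all nonnegative or all nonpositive.*

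The word is borrowed from switching theory, where it describes functions that increase or decrease in each single variable.

**Lemma 2.3.** *The following matrices are unate:*

*a) M-matrices and inverses of M-matrices;*

*b) P-matrices in whose graph any two paths with the same initial and terminal nodes have equal signs, in particular all tridiagonal P-matrices;*

*c) all members of $[A]+tI$, if no off-diagonal entry of $[A]$ contains zero and $t$ is large enough.*

*Proof.* a) Both classes consist of P-matrices and are closed under taking principal submatrices (see [10] for the second). So the off-diagonal entries of all $G^J$ are nonnegative in the first case and nonpositive in the second.

b) This follows from (7).

c) For large $t$ all members are P-matrices. For distinct $i,j\in J$ we have $t^2G^J_{ij}(A+tI)\to-a_{ij}$ uniformly on $[A]$. □

By c), every pattern of nonzero off-diagonal signs occurs on an open set of unate matrices.

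## 3. The optimal enclosure of the solution set $\Sigma([A],[b])$

### *3.1. Selection of the point problems*

Given $[A]$, $i$ and $\sigma$, the following procedure defines a sign vector $y=y(i,\sigma)$ in $O(n^2)$ steps.

$$(L)\ \begin{cases}
y_i:=\sigma;\ \text{start a list with the entry } i;\\
\text{for each } k \text{ in the list, in the order of entry, do}\\
\quad\text{for each } l \text{ not yet in the list do}\\
\qquad a:=\underline a_{kl}\text{ if } y_k=1,\quad a:=\overline a_{kl}\text{ if } y_k=-1;\\
\qquad\text{if } a\ne0,\text{ then set } y_l:=y_k\operatorname{sign}(-a)\text{ and append } l;\\
y_l:=\sigma\text{ for all } l \text{ that were never appended.}
\end{cases}$$

This is a breadth-first search in the graph of the resulting matrix $A_y$. Therefore the final list $L$ consists of the nodes reachable from $i$ in that graph, and each $l\in L$ is reached along a shortest path of sign $\sigma y_l$.

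We first treat one bound for one interval matrix.

**Theorem 3.1.** *Let $[A]$ be a P-matrix, $i\in N$, $\sigma\in\{-1,1\}$ and $y=y(i,\sigma)$. Then the following statements are equivalent.*

*a) There are $A\in[A]$ and a sign vector $z$ such that $x(A,b_z)$ is $(i,\sigma)$-extremal for every $[b]$.*

*b) $x(A_y,b_y)$ is $(i,\sigma)$-extremal for every $[b]$.*

*c) The vector $z=y$ satisfies*

$$\sigma z_j\,G^J_{ij}(A_z)\ge0\qquad\text{for all } j\in N,\ J\subseteq N. \tag{8}$$

*Proof.* c) ⇒ b). We show that $x(A_z,b_z)$ is extremal for any $z$ satisfying (8). Let $x=x(A,b)$ with $A\in[A]$, $b\in[b]$, and put

$$h:=b-b_z+(A-A_z)x.$$

Then $b_z+h+A_zx=b+Ax$, so that $x=x(A_z,b_z+h)$. From (2) and $x\ge o$ we get $z_jh_j\ge0$. The slopes of $t\mapsto\sigma x_i(A_z,b_z+th)$ have the form

$$-\sum_j\big(\sigma z_jG^J_{ij}(A_z)\big)(z_jh_j)\le0.$$

Hence $\sigma x_i\le\sigma x_i(A_z,b_z)$.

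b) ⇒ a) is trivial.

a) ⇒ c). We first prove (8) for the vector $z$ from a). Fix $J$, let $p^T$ be the $i$th row of $\sigma G^J(A)$, and put $b^0=e^{N\setminus J}-Ae^J$. Choose $[b]$ with components of diameter one and $b_z=b^0$. The solution $x(A,b^0)=e^J$ is strictly complementary. So $x(A',b')=-G^J(A')b'$ for all data near $A,b^0$.

For small $t>0$ the vector $b^0+tz_je_j$ lies in $[b]$, and it changes $\sigma x_i$ by $-tz_jp_j$. Extremality gives $z_jp_j\ge0$.

Next we keep $b^0$ and use the matrices $A+t(A_z-A)\in[A]$. The derivative of $\sigma x_i$ at $t=0$ is

$$p^T(A-A_z)e^J=\sum_{j,k\in J}(z_jp_j)\,z_j(A-A_z)_{jk}.$$

It is nonpositive by extremality, while each term is nonnegative by (2). So all terms vanish, and $p_J^T(A_z)_{JJ}=p_J^TA_{JJ}$. Thus $p^T$ is also the $i$th row of $\sigma G^J(A_z)$, which proves (8).

We now show that $z=y$ on $L$. Taking $J=\{i\}$ in (8) gives $z_i=\sigma$. Suppose that $z_k=y_k$ for all $k$ entering the list before $l$. Until $l$ is appended, $(L)$ reads only rows in which $A_y$ and $A_z$ agree. Hence $l$ is reached along a shortest path in the graph of $A_z$, and this path has sign $\sigma y_l$. Lemma 2.2 b) and (8) give $z_l=y_l$.

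Consequently $A_y$ and $A_z$ agree in the rows indexed by $L$, and these rows vanish outside the columns indexed by $L$. For both matrices the $i$th row of $G^J$ therefore equals the $i$th row of $G^{J\cap L}$, which is the same for both. So (8) also holds for $y$. □

Now we state the main theorem. The hypothesis of Theorem 3.2 in [1], and hence its conclusion, passes from $[A]$ to every $[B]\subseteq[A]$. We ask for the same here.

**Theorem 3.2.** *Let $[A]\in\mathbf{IR}^{n\times n}$ be a P-matrix. Then the following statements are equivalent.*

*a) $[A]$ is unate.*

*b) For all $[B]\subseteq[A]$, $[b]\in\mathbf{IR}^n$ and $i\in N$, the $i$th component of the hull of $\Sigma([B],[b])$ is*

$$\big[\,x_i(B_z,b_z),\ x_i(B_y,b_y)\,\big], \tag{9}$$

*where $z=y(i,-1)$ and $y=y(i,1)$ are obtained by applying $(L)$ to $[B]$.*

*c) For all $[B]\subseteq[A]$, $i$ and $\sigma$ there are $B\in[B]$ and a sign vector $z$ such that $x(B,b_z)$ is $(i,\sigma)$-extremal in $\Sigma([B],[b])$ for every $[b]$.*

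*If $\underline a_{kk}<\overline a_{kk}$ for all $k$, they are also equivalent to:*

*d) For all $[B]\subseteq[A]$ and $[b]\in\mathbf{IR}^n$, each bound of the hull of $\Sigma([B],[b])$ is attained for some vertex of $[B]$ and some vertex of $[b]$.*

*Proof.* a) ⇒ b). Let $y=y(i,\sigma)$. If $j\notin L$, then all $G^J_{ij}(B_y)$ vanish by Lemma 2.2 a). If $j\in L$, then $\sigma y_jG^J_{ij}(B_y)>0$ for one $J$ by Lemma 2.2 b). As $B_y$ is unate, this number is nonnegative for every $J$. Now apply Theorem 3.1.

b) ⇒ c) and b) ⇒ d) are trivial.

c) ⇒ a). Apply Theorem 3.1 to a point matrix $[B]=A\in[A]$. Then (8), for all $i$, shows that $A$ is unate.

d) ⇒ a). Suppose that $G^{J_1}_{ij}(A)>0>G^{J_2}_{ij}(A)$ for some $A\in[A]$. For $J\supseteq J_\nu$, $\nu=1,2$, regard $c^J_{ij}$ as a polynomial in the diagonal entries. It is not the zero polynomial, since by (7) the product $\prod_{k\in J\setminus J_\nu}a_{kk}$ has the coefficient $c^{J_\nu}_{ij}$.

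The diagonal ranges over a box with nonempty interior. After a small change of it within $[A]$, which preserves the two strict inequalities, we therefore have $G^J_{ij}\ne0$ for every $J$ containing $J_1$ or $J_2$. Pass from $J_1$ up to $N$ and down to $J_2$, one index at a time. On the way we meet sets $J$ and $K=J\setminus\{k\}$ with

$$G^J_{ij}\,G^K_{ij}<0. \tag{10}$$

By (4) this implies $G^J_{kj}\ne0$.

Let $b(t)=e^{N\setminus J}-Ae^K+te_j$. We have $-G^Jb(0)=-G^Kb(0)=e^K$ and $b(0)+Ae^K=e^{N\setminus J}$. For small $|t|$, membership of $b(t)$ in $C_J$ or $C_K$ is therefore decided by the index $k$ alone. Using (5), we find

$$\big(-G^Jb(t)\big)_k=-tG^J_{kj},\qquad \big((I-AG^K)b(t)\big)_k=t\,G^J_{kj}/G^J_{kk}.$$

So $b(t)$ lies in $C_J$ on one side of $t=0$ and in $C_K$ on the other. By (3) and (10), $x_i(A,b(t))$ has a strict local extremum at $t=0$. Hence d) fails for $[B]=A$ and $[b]=b(0)+[-\eta,\eta]e_j$ with small $\eta>0$. □

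**Remark 3.1.** a) For an M-matrix, $(L)$ returns $y(i,\sigma)=\sigma e$. Then (9) reduces to the two problems of Theorem 3.2 in [1].

b) The assumption on the diagonal cannot be omitted in d), see Example 5.3.

Theorem 3.1 also covers interval matrices that need not be unate. The next result is a counterpart of the Hansen–Bliek–Rohn theorem for linear systems (see [17]), without any condition on the midpoint.

**Corollary 3.1.** *Let $[A]$ be a P-matrix with $0\in[a_{kl}]$ for all $k\ne l$. Then the $i$th component of the hull is $[x_i(A_z,b_z),\,x_i(\underline A,\underline b)]$, where $z=e-2e_i$.*

*Proof.* For any sign vector $z$, the arcs leaving $k$ in the graph of $A_z$ have sign $z_k$. For $z=e$ all paths are positive. For $z=e-2e_i$ all paths from $i$ to another node are negative. By (7), condition (8) holds with $\sigma=1$ and $\sigma=-1$, respectively. The first part of the proof of Theorem 3.1 gives the assertion. □

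### *3.2. Solution of the point problems*

**Theorem 3.3.** *a) If $A$ is unate, then $x(A,b)$ can be computed with at most $n^2$ principal pivots and $O(n^4)$ arithmetic operations and comparisons.*

*b) If $[A]$ is unate, then the hull of $\Sigma([A],[b])$ can be computed exactly with $O(n^5)$ such operations.*

*Proof.* a) We maintain a set $J$ and a vector $q\in C_J$, starting from $J=\emptyset$ and $q=\max\{o,b\}$. In phase $j=1,\dots,n$ we lower $q_j$ to $b_j$.

Put $x=-G^Jq$ and $w=q+Ax$. By (5), lowering $q_j$ by $\tau$ changes

$$x_k\ \text{ by }\ \tau\,G^J_{kj}\quad(k\in J),\qquad w_k\ \text{ by }\ -\tau\,G^{J\cup\{k\}}_{kj}\big/G^{J\cup\{k\}}_{kk}\quad(k\notin J).$$

Take the largest $\tau\in[0,q_j-b_j]$ for which these $n$ quantities remain nonnegative. If $q_j$ has not reached $b_j$, then one of them, with index $k$ say, is zero and has a negative rate of change. We remove $k$ from $J$ if $k\in J$, and add it otherwise. Since $x_k=w_k=0$, the vector $q$ lies in the new cone, and we repeat the step.

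Removing $k$ requires that some $G^K_{kj}$ be negative. Adding $k$ requires that some $G^K_{kj}$ be positive. As $A$ is unate, each index is exchanged at most once in phase $j$, even if steps of length zero occur. So there are at most $n^2$ exchanges in total. Each step costs $O(n^2)$ operations if $G^J$ is updated by (4) or by bordering. At the end $q=b$, and (3) gives the solution.

b) Apply a) to the $2n$ problems in (9). □

### *3.3. How to recognize unate interval matrices?*

Deciding whether a real matrix is a P-matrix is co-NP-complete [5]. The stronger property of being unate turns out to be easier.

Assume that no off-diagonal entry of $[A]$ has zero as an interior point. Let $s_{ij}$ be the sign of an arbitrarily chosen shortest path from $i$ to $j$ in the graph of the midpoint of $[A]$. If there is no path, put $s_{ij}=1$. Note that $s_{ii}=1$. We set $\varepsilon_{ij}=s_{ij}$ for $i\ne j$ and $\varepsilon_{ii}=-1$.

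For each pair $i,j$ we define an index set $J^{ij}$ and a vertex $A^{ij}$ of $[A]$ by

$$J^{ij}:=\{i,j\}\cup\{k:\ \varepsilon_{ij}s_{ik}s_{kj}=-1\},\qquad
(A^{ij})_{kl}:=\begin{cases}\overline a_{kl}&\text{if }\varepsilon_{ij}s_{ik}s_{lj}=1,\\ \underline a_{kl}&\text{otherwise.}\end{cases}$$

They give rise to the polynomials

$$p_{ii}(t):=\delta^{J^{ii}}(A^{ii}+tI),\qquad p_{ij}(t):=s_{ij}\,c_{ij}^{J^{ij}}(A^{ij}+tI)\quad(i\ne j).$$

**Theorem 3.4.** *Let $[A]\in\mathbf{IR}^{n\times n}$ have no off-diagonal entry with zero in its interior. Then $[A]$ is unate if and only if all coefficients of the $n^2$ polynomials $p_{ij}$ are nonnegative and $p_{ii}(0)>0$ for all $i$. This can be decided with $O(n^6)$ operations, and in polynomial time for rational data.*

Here $[A]$ is not assumed to be a P-matrix.

*Proof.* Up to sign, each $p_{ij}$ is a minor of $A^{ij}+tI$. It is obtained from $n+1$ determinants by interpolation, which gives the stated cost.

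*Necessity.* Let $[A]$ be unate. The matrices in its relative interior have the same arcs and arc signs as the midpoint. By Lemma 2.2 they satisfy $s_{ij}c^K_{ij}(A)\ge0$ whenever $i,j\in K$. By continuity this holds on all of $[A]$. The assertion now follows from

$$\delta^J(A+tI)=\sum_{K\subseteq J}t^{|J\setminus K|}\delta^K(A),\qquad c^J_{ij}(A+tI)=\sum_{\{i,j\}\subseteq K\subseteq J}t^{|J\setminus K|}c^K_{ij}(A).$$

The first expansion is standard, and the second follows from it by (7).

*Sufficiency.* For a vertex $A$ of $[A]$ and $i,j\in J$ consider the rational function of $t$

$$g^J_{ij}(A):=s_{ij}\,G^J_{ij}(A+tI).$$

Let $\mathcal F$ be the finite set of those among these functions which do not vanish identically.

If $f(t)\sim\gamma t^{-m}$ as $t\to\infty$ with $\gamma\ne0$, we call $m$ the *order* and $\gamma$ the *leading coefficient* of $f$. The functions $g^J_{ii}(A)$ have order one and leading coefficient one. The members of $\mathcal F$ with $i\ne j$ have order at least two.

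Step 1: An identity. Fix $i,j\in J$ and a vertex $A$, and abbreviate $\hat J=J^{ij}$, $\hat A=A^{ij}$. Pass from $\hat J$ to $J$ by adding or removing the elements $k$ of the symmetric difference $J\triangle\hat J$ one at a time. Let $J_k$ be the larger of the two sets in the step for $k$. Then

$$\varepsilon_{ij}s_{ij}\Big(g^J_{ij}(A)-g^{\hat J}_{ij}(\hat A)\Big)=\sum_{k\in J\triangle\hat J}\frac{g^{J_k}_{ik}(A)\,g^{J_k}_{kj}(A)}{g^{J_k}_{kk}(A)}+\sum_{k,l\in\hat J}|\hat a_{kl}-a_{kl}|\;g^{\hat J}_{ik}(A)\,g^{\hat J}_{lj}(\hat A). \tag{11}$$

The first sum comes from (4), because $\varepsilon_{ij}s_{ik}s_{kj}$ equals $1$ if $k$ is added and $-1$ if $k$ is removed. The second comes from (6), because $\varepsilon_{ij}s_{ik}s_{lj}(\hat a_{kl}-a_{kl})\ge0$. The factor $\varepsilon_{ij}s_{ij}$ equals $1$ for $i\ne j$ and $-1$ for $i=j$.

By the *factors* of a term on the right we mean the two functions $g$ in its numerator. In the first sum we have $k\notin\{i,j\}$. The stated orders therefore imply:

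(∗) *If a term on the right of (11) is not identically zero, then its factors belong to $\mathcal F$ and have smaller order than the term.*

Step 2: All members of $\mathcal F$ have a positive leading coefficient. Otherwise choose a counterexample $f=g^J_{ij}(A)$ of least order $m$. Then $i\ne j$. The function

$$g^{\hat J}_{ij}(\hat A)=p_{ij}(t)\big/\delta^{\hat J}(\hat A+tI) \tag{12}$$

is nonnegative for large $t$. So some term on the right of (11) has a negative leading coefficient and order at most $m$. By (∗), one of its factors is a counterexample of smaller order, a contradiction.

Step 3: The P-property persists. Call $t$ *good* if $A+tI$ is a P-matrix for every vertex $A$ and if $f(t)>0$ for all $f\in\mathcal F$. The good numbers form an open set, which by Step 2 contains all large $t$. Let $t_0$ be the least nonnegative number such that every $t>t_0$ is good.

For $t>t_0$, formula (11) with $i=j$ yields

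$$0<g^J_{ii}(A)\le g^{J^{ii}}_{ii}(A^{ii}).$$

The right-hand side is a polynomial divided by $p_{ii}(t)$, and $p_{ii}(t_0)>0$. So it stays bounded as $t\downarrow t_0$. Moreover,

$$\delta^J(A+tI)=\delta^{J\setminus\{i\}}(A+tI)\big/g^J_{ii}(A).$$

Induction on $|J|$ now shows that $A+t_0I$ is a P-matrix for every vertex $A$. In particular, all $f\in\mathcal F$ are continuous and nonnegative at $t_0$.

Step 4: We have $t_0=0$. Suppose that $t_0>0$. By minimality and openness, $t_0$ is not good. So by Step 3 some $f=g^J_{ij}(A)\in\mathcal F$ vanishes at $t_0$. Choose one of least order $m$. Then $i\ne j$ by Lemma 2.1.

By (11), $f$ is the sum of (12) and the terms on the right. All these summands are nonnegative at $t_0$, so all vanish there. A polynomial with nonnegative coefficients and a positive zero is identically zero. Hence (12) vanishes identically.

Consequently some term on the right of (11) is not identically zero and has order at most $m$. One of its factors vanishes at $t_0$. By (∗), this contradicts the choice of $f$.

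Steps 3 and 4 show that $\delta^J(A)>0$ and $s_{ij}c^J_{ij}(A)\ge0$ for all vertices $A$ and all $i,j\in J$. These expressions are affine in each single entry of $A$. So the inequalities hold on all of $[A]$, and $[A]$ is unate. □

**Remark 3.2.** If $m$ off-diagonal entries have zero in their interior, one can split them at zero and apply the test $2^m$ times.

## 4. The total step method and general H-matrices

### 4.1. When is $(T)$ optimal?

Let $[A]$ be an H-matrix with positive diagonal. By Theorem 3.1 in [1], the limit of $(T)$ contains $\Sigma([A],[b])$ and is the unique solution $[x^*]$ of

$$[x_k^*]=\max\Big\{0,\ \frac1{[a_{kk}]}\Big(-\sum_{l\ne k}[a_{kl}][x_l^*]-[b_k]\Big)\Big\},\qquad k\in N, \tag{13}$$

where the maximum is applied to both endpoints.

**Theorem 4.1.** *Let $[A]$ be an H-matrix with positive diagonal. The limit of $(T)$ is the hull for all $[B]\subseteq[A]$ and all $[b]$ if and only if, in the graph of every $A\in[A]$, any two walks with the same initial and terminal nodes have equal signs.*

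*Proof.* Assume the condition on walks. It is inherited by $[B]$, so it suffices to treat $[B]=[A]$. Let $y=y(i,\sigma)$. For $k\in L$ put $\xi_k=\overline x^*_k$ if $y_k=1$ and $\xi_k=\underline x^*_k$ otherwise.

By assumption, every arc $k\to l$ of $A_y$ with $k\in L$ has sign $y_ky_l$. Since $\underline x^*\ge o$, the corresponding endpoint of (13) reads

$$\xi_k=\max\Big\{0,\ -\frac{1}{(A_y)_{kk}}\Big((b_y)_k+\sum_{l\in L\setminus\{k\}}(A_y)_{kl}\,\xi_l\Big)\Big\}.$$

So $\xi$ solves the LCP with the data $(A_y)_{LL}$ and $(b_y)_L$. As no arc leaves $L$, the restriction of $x(A_y,b_y)$ to $L$ solves it too. By uniqueness, the bound $\xi_i$ is attained in $\Sigma([A],[b])$.

Conversely, let $A=D-R\in[A]$, where $D$ is the diagonal part, and let $\langle A\rangle=D-|R|$. Take $[B]=A$ and $[b]=-Ae+[-\eta,\eta]e$. For small $\eta>0$ the hull is $e+[-\eta,\eta]\,|A^{-1}|e$, while substitution in (13) shows that $[x^*]=e+[-\eta,\eta]\langle A\rangle^{-1}e$. Now

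$$A^{-1}=\sum_{m\ge0}(D^{-1}R)^mD^{-1},\qquad\langle A\rangle^{-1}=\sum_{m\ge0}(D^{-1}|R|)^mD^{-1}.$$

The $(i,j)$ entry of the first series has one term for each walk from $i$ to $j$, with the sign of that walk. The second series sums the absolute values of these terms. So the two interval vectors agree only if the condition on walks holds. □

For irreducible $A$ the condition says that $SAS$ is an M-matrix for a diagonal matrix $S$ with entries $\pm1$: take for $S_{jj}$ the sign of the walks from $1$ to $j$. Thus $(T)$ cannot replace (9) on the unate class.

### 4.2. One positive off-diagonal entry

Unless P = NP, no polynomial method gives the hull for all H-matrices with positive diagonal. A triangular LCP can be read as a network of rectifier units, for which verification is NP-hard [11]. The following reduction needs only one entry violating the sign pattern of an M-matrix.

**Theorem 4.2.** *Computing the hull of $\Sigma(A,[b])$ is NP-hard, even for triangular point matrices $A$ with unit diagonal and exactly one positive off-diagonal entry.*

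*Proof.* Let $(V,E)$ be an undirected graph and write $a^+=\max\{0,a\}$. With $b_v\in[-1,0]$, consider

$$\xi_v=(-b_v)^+,\quad \zeta_v=(2\xi_v-1)^+\quad(v\in V),\qquad \theta_{uv}=(\xi_u+\xi_v-1)^+\quad(uv\in E),$$

$$\mu=\Big(\sum_{uv\in E}\theta_{uv}\Big)^+,\qquad\lambda=\Big(\sum_{v\in V}\zeta_v-2\mu\Big)^+.$$

These equations form an LCP whose matrix is triangular with unit diagonal, hence an H-matrix. Its only positive off-diagonal entry lies in row $\lambda$ and column $\mu$.

We claim that the maximum of $\lambda$ is the independence number $\alpha$ of the graph, which is NP-hard to compute. If $\xi$ is the indicator vector of a largest independent set, then $\lambda=\alpha$.

For arbitrary $\xi$ let $U=\{v:\zeta_v>0\}$, and let $d_v$ be the number of neighbours of $v$ in $U$. For an edge inside $U$ we have $2\theta_{uv}=\zeta_u+\zeta_v$. As $\zeta_v\le1$, it follows that

$$\sum_{v\in V}\zeta_v-2\mu\le\sum_{v\in U}(1-d_v)\zeta_v\le|\{v\in U:\ d_v=0\}|\le\alpha.\qquad\square$$

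## 5. Examples

*Example 5.1.* The data

$$[A]=\begin{pmatrix}[4,5]&[1,2]\\ [-1,0]&[2,3]\end{pmatrix},\qquad[b]=\begin{pmatrix}[-2,-1]\\ [-1,1]\end{pmatrix}$$

serve in Example 3.1 of [1] to show that $[x^*]=([0,\frac12],[0,\frac34])^T$ is not optimal. By Lemma 2.3 b), $[A]$ is unate. For $(i,\sigma)=(1,-1),(1,1),(2,-1),(2,1)$ the selected problems have the solutions

$$(0,\tfrac12)^T,\qquad(\tfrac12,0)^T,\qquad(\tfrac15,0)^T,\qquad(\tfrac13,\tfrac23)^T.$$

So the hull is $([0,\frac12],[0,\frac23])^T$.

The gain over $(T)$ can be arbitrarily large. Take $A=\begin{pmatrix}1&r\\-r&1\end{pmatrix}$ with $0<r<1$, and $[b]$ as in the proof of Theorem 4.1. Then the diameters of $[x^*]$ exceed those of the hull by the factor $(1+r^2)/(1-r^2)$.

*Example 5.2.* Let

$$[A]=\begin{pmatrix}[1,2]&[2,3]&[-1,0]\\ [-1,0]&[1,2]&[2,3]\\ [2,3]&[-1,0]&[1,2]\end{pmatrix}.$$

No member is an H-matrix, since $\langle A\rangle e\le o$. We find

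$$p_{11}=t+1,\qquad p_{12}=2t+1,\qquad p_{13}=0,$$

and the other polynomials follow by cyclic symmetry. By Theorem 3.4, $[A]$ is unate. Procedure $(L)$ gives $y(1,\sigma)=\sigma(1,-1,1)^T$.

If all $[b_k]=[-26,-23]$, the two problems have the solutions $(1,7,10)^T$ and $(15,7,3)^T$. By symmetry every component of the hull is $[1,15]$. If all $[b_k]=[-4,-1]$, the solutions are $(0,3,\frac12)^T$ and $(3,\frac12,0)^T$, and every component is $[0,3]$.

*Example 5.3.* For $a>0$ let

$$A=\begin{pmatrix}1&0&0&0\\-1&1&0&0\\-1&0&a&0\\0&-1&1&1\end{pmatrix}.$$

This matrix is not unate, because $G^{\{1,2,4\}}_{41}=1$ and $G^{\{1,3,4\}}_{41}=-1/a$. Take $a=\frac12$ and $[b]=([-2,0],0,1,0)^T$. Both vertices of $[b]$ give $x_4=0$, whereas $b_1=-1$ gives $x_4=1$.

For $a=1$, however, $x_2-x_3=(x_1-b_2)^+-(x_1-b_3)^+$ is monotone in $x_1$, in a direction depending on $b_2-b_3$. So every $x_i$ is monotone in every $b_j$ when the other components are fixed, and all bounds are attained at vertices. Thus statement d) of Theorem 3.2 does not imply a) without the assumption on the diagonal.

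**Final remark.** Formula (9) and Theorem 3.3 allow off-diagonal entries with zero in their interior, but the test of Theorem 3.4 does not. We do not know whether unate interval matrices with an unbounded number of such entries can be recognized in polynomial time.
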